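# The Disclosure Limits of Epistemic Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the auditing model of Evfimievski, Fagin and Woodruff, a true property $B$ of a database is safe to disclose if no user with an admissible prior gains confidence in the secret $A$ by learning $B$. We ask how informative a safe disclosure can be. Databases are $n$-bit strings, and $B$ is said to reveal $n-\lg|B|$ bits.

Suppose that users regard the records as independent. We show that, whatever the secret, almost every database has a safe disclosure revealing $n\lg(4/3)-O(\lg n)$ bits, and that for some secrets this is optimal up to the logarithmic term. For Markov random field priors on an arbitrary graph, we determine the corresponding amount to within $O(\lg n)$ bits in terms of a graph polynomial. For independent records and a uniformly random secret, the smallest safe disclosure at a typical database where the secret holds has $n^{\lg\lg n+O(1)}$ elements.

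These disclosures are chosen with knowledge of the database. We also consider a query fixed in advance, whose answer must be safe and informative on a constant fraction $\gamma$ of the databases where the secret holds. For independent records and almost all secrets, the best such query reveals $\Theta(n/(\lg\lg n)^2)$ bits when $0<\gamma<1$, and nothing when $\gamma=1$.

**General Terms:** Security, Theory

**Additional Key Words and Phrases:** Auditing, disclosure, Markov random fields, random sampling, isoperimetry

## 1. Introduction

A privacy definition is judged both by the disclosures it forbids and by those it lets through. This article measures what is let through by the *epistemic privacy* of Evfimievski, Fagin and Woodruff [2010], cited below as EFW.

Let $\Omega=\{0,1\}^n$ be the set of possible databases, or *worlds*, and let $A\subseteq\Omega$ be a sensitive property, the *secret*. A user has learned that the actual world lies in $B\subseteq\Omega$. An auditor, who assumes that the user's prior belongs to a family $\Pi$, later declares the disclosure *safe* if

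$$P[A\cap B]\le P[A]\,P[B]\qquad\text{for all }P\in\Pi. \tag{1}$$

Thus the user may lose confidence in $A$, but may not gain it. Perfect secrecy would demand equality in (1).

For a toy example, suppose that a hospital stores $n$ test results, that the secret is "an odd number of tests are positive," and that the secret holds in the actual world $x$. Alice regards the results as independent. She learns that the database differs from $x$ in at most one record. This leaves her only $n+1$ candidates, and yet the disclosure is safe (Example 2.7). Under perfect secrecy she could have learned nothing.

Is this an accident of parity, or does every secret leave room for informative safe disclosures? We study the least size $\sigma_A(x)$ of a safe set containing $x$. We write $\lg$ for $\log_2$ and say that $B$ *reveals* $n-\lg|B|$ bits.

### 1.1. Earlier Bounds on Safe Disclosure

Miklau and Suciu [2004] proved that two properties are independent under all product distributions exactly when no coordinate is relevant to both. If the secret depends on every record, perfect secrecy therefore permits only $B=\Omega$.

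EFW showed that (1) is more permissive. The set $\bar A\cup\{x\}$, where $\bar A=\Omega-A$, is safe for all priors (their Theorem 3.12). It reveals about one bit when $A$ holds in half of the worlds. For product priors, they also showed that decreasing properties are safe for increasing secrets, and they gave a more general sufficient condition, the cancellation criterion. In their possibilistic model, they identified a "safety margin" of worlds that must accompany a given world in a safe disclosure. They did not estimate the size of the margin in either model. We know of no earlier bound on $\sigma_A(x)$, for a general secret and $x\in A$, that improves on $|\bar A|+1$.

For a single known prior, optimal disclosure under exact independence has been studied by Rassouli and Gündüz [2021], Rassouli et al. [2020], and Strack and Yang [2024]. Here one set must be safe for a continuum of priors. Kifer and Machanavajjhala [2011, 2014] showed that useful privacy guarantees require assumptions about priors, and developed a framework for stating them. Our results quantify the value of conditional independence assumptions under definition (1).

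### 1.2. Summary of Results

Section 2 introduces the family $\Pi_G$ of Markov random fields on a graph $G$ whose vertices are the records. The edgeless graph gives the product distributions, and the complete graph gives all distributions. Let $c(I)$ be the number of connected components induced by a vertex set $I$, and put

$$Z_G=\sum_{I\subseteq[n]}2^{-c(I)}.$$

Sections 3 and 4 prove the main result. For priors in $\Pi_G$, **every secret has $\sigma_A(x)\le n^{O(1)}Z_G$ at almost every world, and some secret has $\sigma_A(x)\ge n^{-O(1)}Z_G$ at almost every world.** For product priors $Z_G=(3/2)^n$, so about $0.415n$ bits can be revealed. A linear number of bits can be revealed on every graph of bounded degree. We also give matching bounds, on average, for secrets of a prescribed size and for nonuniformly distributed databases.

Section 5 treats uniformly random secrets and product priors. At a typical world of $A$ we find $\sigma_A(x)=n^{\lg\lg n+O(1)}$. We then require the query to be chosen without looking at the database. If its answer must be safe and informative on a fixed fraction $\gamma\in(0,1)$ of $A$, the optimum is $\Theta(n/(\lg\lg n)^2)$ bits.

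## 2. Priors and Boxes

*Priors.* Fix a graph $G$ on $[n]=\{1,\dots,n\}$, and write $G[I]$ for the subgraph induced by $I$. We take $c(\varnothing)=0$ and identify subsets of $[n]$ with their indicator vectors.

*Definition 2.1.* A distribution on $\Omega$ belongs to $\Pi_G$ if the following holds for every $I\subseteq[n]$. Conditioned on any assignment of positive probability to the coordinates outside $I$, the restrictions of the world to the components of $G[I]$ are mutually independent.

The family contains every distribution that is a product of nonnegative factors, each depending on one vertex or one edge of $G$.

*Definition 2.2.* Unless another family is named, $B$ is *safe* if (1) holds with $\Pi=\Pi_G$. We put

$$\sigma_A(x)=\min\{|B| : x\in B,\ B\text{ is safe}\}.$$

If $x\notin A$, then $\{x\}$ is safe. For general $B$, safety is equivalent to

$$P[A\cap B]\,P[\bar A\cap\bar B]\le P[A-B]\,P[B-A]\qquad\text{for all }P\in\Pi_G, \tag{2}$$

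as one sees by expanding (1) (EFW, Proposition 3.8).

*Boxes.* A Markov random field is invariant under exchanging a component of the disagreement set between two independent samples. This exchange is familiar from disagreement percolation [van den Berg 1993]. It suggests the following extension of the boxes of EFW.

*Definition 2.3.* Let $u,v\in\Omega$, and let $I_1,\dots,I_k$ be the components of $G[u\oplus v]$. The pair $(u,v)$ *spans* the *box*

$$W=\operatorname{Box}(u,v)=\Big\{u\oplus\bigcup_{j\in J}I_j : J\subseteq[k]\Big\},$$

of *dimension* $k$. The *antipode* of $z\in W$ is $z'=z\oplus u\oplus v$.

For the edgeless graph, boxes are ordinary subcubes. Let $N_k$ be the number of sets $I$ with $c(I)=k$.

**Lemma 2.4.** *Let $W=\operatorname{Box}(u,v)$ and $P\in\Pi_G$.*

*(a) The ordered pairs spanning $W$ are exactly $(z,z')$ for $z\in W$. There are $N_k2^{n-k}$ boxes of dimension $k$, and $2^nZ_G$ boxes in all.*

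*(b) If $z\in W$, then $\operatorname{Box}(u,z)\subseteq W$.*

*(c) The product $P(z)P(z')$ has the same value, denoted $P\langle W\rangle$, for all $z\in W$. If this value is positive, then each set $\{z\in W:P(z)\ge t\}$ is the intersection of $W$ with a halfspace of $\mathbb R^n$.*

*(d) The uniform distribution on $W$ belongs to $\Pi_G$.*

*Proof.* The set $u\oplus v$ consists of the coordinates that are not constant on $W$, so it is determined by $W$. This gives (a). Part (b) holds because $u\oplus z$ is a union of some of the $I_j$, and these are its components.

By Definition 2.1, there are nonnegative numbers $\lambda,a_j,b_j$ such that the world indexed by $J$ has probability $\lambda\prod_{j\in J}a_j\prod_{j\notin J}b_j$. Hence $P(z)P(z')=\lambda^2\prod_j a_jb_j$. If this is positive, then $\log P$ is, on $W$, an affine function of one coordinate from each $I_j$. This gives (c).

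Finally, $W$ is defined by fixing the coordinates outside $u\oplus v$ and fixing $z_i\oplus z_j$ on every edge $ij$ inside it. Its indicator is thus a product of vertex and edge factors, which gives (d). □

By (a), for fixed $x$, distinct worlds $y$ give distinct boxes $\operatorname{Box}(x,y)$. Distinct boxes have no spanning pair in common. We use these facts whenever we sum over boxes.

The next lemma is the cancellation criterion of EFW (Proposition 5.18), whose proof carries over to $\Pi_G$.

**Lemma 2.5.** *If every box is spanned by at least as many pairs from $(A-B)\times(B-A)$ as from $(A\cap B)\times(\bar A\cap\bar B)$, then $B$ is safe.*

*In particular, let $x\in A$ and $D\subseteq\bar A$. Then $\{x\}\cup D$ is safe if, for every $y\in\bar A-D$, the box $\operatorname{Box}(x,y)$ contains a world of $D$ whose antipode is in $A$.*

*Proof.* Expand both sides of (2), group the terms by the box they span, and apply Lemma 2.4(c). □

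*Forced Worlds.* For $x\in A$ and $y\in\bar A$, define

$$m(x,y)=\min\{|W\cap A|,\ |W-A|\},\qquad W=\operatorname{Box}(x,y).$$

We say that $x$ *forces* $y$ if $m(x,y)=1$.

**Lemma 2.6.** *If $x$ forces $y$, then every safe set containing $x$ contains $y$.*

*Proof.* Suppose that $x\in B$ and $y\notin B$, and let $P$ be uniform on $W=\operatorname{Box}(x,y)$. If $W-A=\{y\}$, then $P[A\mid B]=1>P[A]$. If $W\cap A=\{x\}$, then $P[A\mid B]=1/|B\cap W|>1/|W|=P[A]$. □

*Example 2.7.* Let $G$ be edgeless.

If $A=\{x\}$, then $x$ forces every other world, so $\sigma_A(x)=2^n$. A bound for all secrets must therefore allow exceptional worlds.

If $A$ is parity and $x\in A$, then $x$ forces its $n$ neighbors. They suffice by Lemma 2.5, so $\sigma_A(x)=n+1$.

Let $A$ be majority, with $n$ odd, and let $(n+3)/2\le|x|\le n/2+n^{2/3}$. Then $x$ forces only its subsets of size $(n-1)/2$, which number $2^{o(n)}$. However, the uniform prior on $\operatorname{Box}(0,x)$ has $P[A]=2^{-n/2+o(n)}$ and $P[A\mid B]\ge1/|B|$. Hence $\sigma_A(x)\ge2^{n/2-o(n)}$. The forced worlds can thus fall exponentially short of a safe set.

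## 3. Constructing Small Safe Disclosures

A box is spanned by at most one pair $(x,y)$ in which $x$ forces $y$. Although forced worlds do not suffice for safety, polynomially many pairs per box always do. Throughout, put $L=2^{12}n^3$.

**Theorem 3.1.** *For every graph $G$ and every $A\subseteq\Omega$, there are safe sets $B_x\ni x$, one for each $x\in\Omega$, such that every box is spanned by at most $2L$ pairs $(x,d)$ with $d\in B_x$.*

For $x\notin A$, take $B_x=\{x\}$. For $x\in A$, take $B_x=\{x\}\cup D_x$, where each $d\in\bar A$ is placed in $D_x$ with probability

$$\min\{1,\ L/m(x,d)\},$$

independently for all pairs $(x,d)$.

The analysis distinguishes two kinds of boxes. In the first kind, many antipodal pairs join $A$ to $\bar A$, and cancellation applies. In the second kind, there are many antipodal pairs inside $A$ and many inside $\bar A$. We bound the contribution of these boxes once in terms of $P[A-\{x\}]^2$ and once in terms of $P[D_x]^2$, and take the geometric mean.

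### 3.1. Properties of the Sample

Fix $x\in A$. Every $y\in\bar A$ with $m(x,y)\le L$ belongs to $D_x$. For each remaining $y\in\bar A$, split $\operatorname{Box}(x,y)-A$ into

$$S_y=\{d:d'\in A\},\qquad E_y=\{d:d'\notin A\},$$

where antipodes are taken in $\operatorname{Box}(x,y)$. By Lemma 2.4(b), each such $d$ has $m(x,d)\le m(x,y)$. It is therefore sampled with probability at least $L/m(x,y)$.

Call $y$ *mixed* if $|S_y|\ge m(x,y)/2$, and *pure* otherwise. For a power of two $M$, let $Y_M$ be the set of pure $y$ with $M/2<m(x,y)\le M$. We consider only nonempty sets $Y_M$. They have $L<M\le2^{n-1}$, so there are at most $n$ of them. For $y\in Y_M$,

$$|E_y|>M/4,\qquad \big|\{a\in\operatorname{Box}(x,y):a,a'\in A-\{x\}\}\big|>M/4. \tag{3}$$

Indeed, each of these numbers is at least $m(x,y)-|S_y|$.

An *$M$-slab* is a set $(E_y\cap H)-H'$, where $y\in Y_M$ and $H,H'$ are halfspaces. Halfspaces cut out at most $2^{n^2+1}$ subsets of $\Omega$ [Cover 1965]. There are therefore at most $2^{5n^2}$ $M$-slabs for each $x$.

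**Lemma 3.2.** *With probability at least $1/2$, all of the following hold.*

*(a) Every box is spanned by at most $2L$ pairs $(x,d)$ with $d\in B_x$.*

*(b) For every $x\in A$ and every mixed $y$, we have $|D_x\cap S_y|\ge L/4$.*

*(c) For every $x\in A$, every $M$, and every $t\ge1$, if $U$ is a union of $t$ $M$-slabs and $|U|\ge tM/(64n)$, then $|D_x\cap U|\ge L|U|/(2M)$.*

*Proof.* We combine Chernoff bounds with union bounds, as in the construction of $\varepsilon$-nets [Haussler and Welzl 1987].

A box of dimension zero has one spanning pair. A box $W$ of positive dimension has at most $\min\{|W\cap A|,|W-A|\}$ spanning pairs in $A\times\bar A$, so the expected number selected is at most $L$. Thus (a) fails with probability at most $4^ne^{-L/3}$.

The expectation in (b) is at least $L/2$, so (b) fails with probability at most $4^ne^{-L/16}$.

The expectation in (c) is at least $L|U|/M\ge64n^2t$. A given $U$ therefore fails with probability at most $e^{-8n^2t}$, and (c) fails with probability at most

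$$n2^n\sum_{t\ge1}\big(2^{5n^2}e^{-8n^2}\big)^t\le n2^{n+1}e^{-4n^2}.$$

The three bounds sum to less than $1/2$. □

### 3.2. Safety of the Sample

Fix a sample satisfying Lemma 3.2. Fix also $x\in A$ and $P\in\Pi_G$, and write $C=A-\{x\}$ and $D=D_x$.

The set $D$ may be too sparse to contain both ends of any antipodal pair in $E_y$. The next lemma gets around this by finding a set $U$ that contains many such pairs and whose weight is well represented by $D$.

**Lemma 3.3.** *For every $M$,*

$$P(x)\,P[Y_M]\le\frac{256M}{L^2}\,P[D]^2.$$

*Proof.* Put $\Theta=P(x)P[Y_M]$, $\tau=L\sqrt\Theta$, and $g=M/(64n)$. If $P[D]\ge\tau$, the claim is immediate. Assume that $P[D]<\tau$, so that $\Theta>0$.

Call $y\in Y_M$ *significant* if $P(x)P(y)\ge\Theta/2^{n+1}$. The significant worlds contribute at least half of $\Theta$. For significant $y$, Lemma 2.4(c) shows that the elements of $E_y$ whose probabilities lie in a given interval $[s,s')$ form an $M$-slab. This includes the case $s'=\infty$.

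Call $d$ *heavy* if $P(d)\ge\tau$. Since $D$ has no heavy element, Lemma 3.2(c) with $t=1$ shows that $E_y$ has fewer than $g$ heavy elements for every significant $y$. If $d\in E_y$ and its antipode $d'$ is not heavy, then

$$P(d)=\frac{P(x)P(y)}{P(d')}>\frac{\tau}{2^{n+1}L^2}>2^{-3n}\tau,$$

because $L<2^{n-1}$. So if neither $d$ nor $d'$ is heavy, both lie in the union of the disjoint layers

$$\Lambda_i=\{z:2^{-i}\tau\le P(z)<2^{1-i}\tau\},\qquad 1\le i\le3n.$$

Construct $U_i\subseteq\Lambda_i$ greedily, starting from the empty set. Whenever some significant $y$ has at least $g$ elements of $E_y\cap\Lambda_i$ outside $U_i$, add this slab to $U_i$. If $t$ slabs are added, then $|U_i|\ge tg$, so Lemma 3.2(c) applies. Probabilities within a layer differ by a factor of at most two. Hence $U=\bigcup_iU_i$ satisfies

$$P[D]\ge\frac{L}{4M}\,P[U]. \tag{4}$$

For significant $y$, fewer than $(3n+1)g\le M/16$ elements of $E_y$ are heavy or lie in some $\Lambda_i-U_i$. Discard these elements and their antipodes. By (3), more than $M/8$ elements remain, and each remaining $d$ has $d,d'\in U$. Summing over the boxes of the significant worlds gives

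$$P[U]^2\ge\frac M8\cdot\frac\Theta2.$$

Together with (4), this proves the lemma. □

*Proof of Theorem 3.1.* By Lemma 3.2(a) and (2), it remains to show that

$$P(x)\,P[\bar A-D]\le P[C]\,P[D].$$

Let $Y$ be the set of mixed worlds outside $D$. If $y\in Y$ and $d\in D\cap S_y$, then $d\ne y$, so $d'\in C$. By Lemma 3.2(b), summing over boxes gives

$$P(x)\,P[Y]\le\frac4L\,P[C]\,P[D].$$

For the pure worlds, the second inequality in (3) gives $P(x)P[Y_M]\le(4/M)P[C]^2$. The geometric mean of this bound and the bound of Lemma 3.3 is

$$P(x)\,P[Y_M]\le\frac{32}L\,P[C]\,P[D].$$

The set $\bar A-D$ is covered by $Y$ and at most $n$ sets $Y_M$. Since $4+32n\le L$, the theorem follows. □

*Remark 3.4.* The sampling takes time polynomial in $|\Omega|$ and uses no safety test. Note that $B_x$ depends on $x$. The theorem describes what a retroactive auditor will clear when a user has asked "is the database in $B_x$?" and received "yes." A user who knew that the rule $x\mapsto B_x$ was being followed would learn more than $B_x$. Queries fixed in advance are treated in Section 5.2.

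## 4. Extremal Secrets

We now show that Theorem 3.1 is optimal up to polynomial factors, for every graph. The lower bounds use a random set of a suitable density to isolate single points in many boxes, in the manner of Valiant and Vazirani [1986].

### 4.1. Almost All Databases

**Theorem 4.1.** *Let $G$ be any graph on $[n]$.*

*(a) For every $A$, the average of $\sigma_A$ over $\Omega$ is at most $2LZ_G$. In particular, $\sigma_A(x)\le2^{13}n^4Z_G$ for all but a $1/n$ fraction of worlds.*

*(b) For some $A$, we have $\sigma_A(x)\ge Z_G/(8n^3)$ for all but a $5/n$ fraction of worlds.*

*Proof.* Theorem 3.1 and Lemma 2.4(a) give $\sum_x|B_x|\le2L\cdot2^nZ_G$. Markov's inequality completes (a).

For (b), we may assume that $Z_G>8n^3$. Choose $k$ with $N_k2^{-k}\ge Z_G/(2n)$, and note that $k\ge1$. Place each world in $\bar A$ independently with probability $2^{-k}/n$.

Fix $x$. Let $F$ count the worlds $y\in\bar A$ for which $\operatorname{Box}(x,y)$ has dimension $k$. This is a binomial variable with mean

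$$\mu=N_k2^{-k}/n\ge Z_G/(2n^2)>4n.$$

By Chebyshev's inequality, $\Pr[F<\mu/2]\le1/n$. Let $F'$ count those of these worlds whose box contains a second world of $\bar A$. Then $\mathbb EF'\le\mu/n$, so $\Pr[F'>\mu/4]\le4/n$.

With probability at least $1-5/n$, therefore, $F-F'\ge\mu/4$. In that case $x\in A$, and $x$ forces at least $\mu/4$ worlds. Apply Lemma 2.6 and average over $x$. □

*Example 4.2.* The number $Z_G$ is the value at $(1,1/2)$ of the subgraph component polynomial of Tittmann et al. [2011]. By Theorem 4.1, the number of bits that can be guaranteed for every secret, at almost every world, is $n-\lg Z_G\pm O(\lg n)$.

| Graph | $Z_G$ | $n-\lg Z_G$ |
|---|---|---|
| No edges (product priors) | $(3/2)^n$ | about $0.415n$ |
| Path (Markov chains) | $\Theta\big((1+1/\sqrt2)^n\big)$ | about $0.228n$ |
| Disjoint cliques of size $b$ | $\big((2^b+1)/2\big)^{n/b}$ | $\frac nb\big(1-\lg(1+2^{-b})\big)$ |
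| Star | $2^{n-2}+(3/2)^{n-1}$ | less than $2$ |
| Complete (all priors) | $(2^n+1)/2$ | less than $1$ |

If $G$ has maximum degree $\Delta$, choose at least $n/(\Delta^2+1)$ vertices with disjoint closed neighborhoods. For uniformly random $I$, each is a component of $G[I]$ with probability at least $2^{-\Delta-1}$, independently of the others. Hence

$$Z_G\le2^n\big(1-2^{-\Delta-2}\big)^{n/(\Delta^2+1)}.$$

So bounded degree guarantees a linear number of bits. The star shows that a single record on which all the others may depend destroys this guarantee.

### 4.2. Rare Secrets

If the secret is rarely true, an average over $\Omega$ says little about the worlds where it holds. We therefore also average over $A$ alone. Put

$$Z_G(s)=\sum_kN_k\min\{1,\ 2^{n-k}/s\}.$$

**Theorem 4.3.** *For every graph $G$ and every integer $1\le s\le2^{n-1}$,*

$$\frac{Z_G(s)}{22n^2}\ \le\ \max_{|A|=s}\ \frac1s\sum_{x\in A}\sigma_A(x)\ \le\ 2L\,Z_G(s).$$

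*Proof.* In Theorem 3.1, at most $\min\{sN_k,\ 2LN_k2^{n-k}\}$ pairs $(x,d)$ with $x\in A$ and $d\in B_x$ span a box of dimension $k$. This proves the upper bound.

For the lower bound, choose $k$ whose term in $Z_G(s)$ is at least $Z_G(s)/(2n)$. If $N_k=1$, the bound follows from $\sigma_A\ge1$. Otherwise $k\ge1$, and some vertex $v$ is missed by at least $N_k/(2n)$ of the sets $I$ with $c(I)=k$.

Draw $s'=\min\{s,2^{n-1-k}\}$ independent uniform worlds from the half of $\Omega$ in which coordinate $v$ is zero. Let $A$ consist of these worlds and enough worlds from the other half to make $|A|=s$. For each draw $x$ and each of the chosen sets $I$, the box $\operatorname{Box}(x,x\oplus I)$ contains no other draw with probability $(1-2^{k+1-n})^{s'-1}\ge1/e$. When this happens, $x$ forces $x\oplus I$. Hence some $A$ satisfies

$$\frac1s\sum_{x\in A}\sigma_A(x)\ge\frac{s'N_k}{2ens}\ge\frac{Z_G(s)}{8en^2}.\qquad\square$$

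For product priors and $s=2^{\alpha n+o(n)}$, the worst average is thus $2^{f(\alpha)n+o(n)}$, where $H$ denotes binary entropy and

$$f(\alpha)=\begin{cases}1,&0\le\alpha\le1/2,\\ H(\alpha),&1/2\le\alpha\le2/3,\\ \lg3-\alpha,&2/3\le\alpha\le1.\end{cases}$$

In particular, for fixed $\varepsilon>0$, every secret with at least $|\Omega|^{1/2+\varepsilon}$ worlds permits a linear number of bits at almost all of its own worlds. The exponent $1/2$ cannot be lowered in the bound on the average.

### 4.3. Nonuniform Databases

Suppose that the actual world is drawn from $Q\in\Pi_G$. It is then natural to measure a disclosure by its probability. Let $\sigma_A^Q(x)$ be the least $Q[B]$ over safe sets $B\ni x$, and put

$$\kappa(Q)=\mathbb E\,2^{-c(u\oplus v)},$$

where $u,v$ are independent samples from $Q$.

**Theorem 4.4.** *For every graph $G$ and every $Q\in\Pi_G$,*

$$\frac{\kappa(Q)}{6n}\ \le\ \max_A\ \mathbb E_{x\sim Q}\,\sigma_A^Q(x)\ \le\ 2L\,\kappa(Q).$$

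*Proof.* By Lemma 2.4, $\kappa(Q)=\sum_WQ\langle W\rangle$, the sum being over all boxes. Theorem 3.1 then gives $\sum_xQ(x)Q[B_x]\le2L\kappa(Q)$.

For the lower bound, choose a dimension $k$ whose boxes contribute at least $\kappa(Q)/(2n)$. If $k=0$, use $\sigma_A^Q(x)\ge Q(x)$. Otherwise place each world in $\bar A$ independently with probability $2^{-k}$. With probability at least $1/e$, a given box $W$ of dimension $k$ contains exactly one world of $\bar A$. That world is then forced by its antipode, which contributes $Q\langle W\rangle$ to $\mathbb E_{x\sim Q}\,\sigma_A^Q(x)$. □

For product priors and a product distribution $Q$ with marginals $q_i$, we have $\kappa(Q)=\prod_i\big(1-q_i(1-q_i)\big)$. The sets that achieve the upper bound do not depend on $Q$.

## 5. Typical Secrets

From now on $G$ is edgeless, so the priors are the product distributions. Distances are Hamming distances, $e_i$ is the $i$th unit vector, and $n$ is large.

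### 5.1. The Smallest Safe Disclosure

In this subsection, $x$ is a uniformly random world and $A$ is uniformly random among the sets containing $x$.

**Theorem 5.1.** *For product priors, with probability $1-o(1)$,*

$$n^{\lg\lg n-3}\le\sigma_A(x)\le n^{\lg\lg n+6}.$$

*Proof.* By symmetry, take $x=0$.

*Upper bound.* Put $k=\lceil\lg\lg n\rceil+4$. Call a world $y$ with $|y|>k$ *exceptional* if there is no $d\subseteq y$ with $1\le|d|\le k$, $d\notin A$, and $y-d\in A$. Let $D$ consist of the worlds of $\bar A$ that have size at most $k$ or are exceptional. By Lemma 2.5, $\{0\}\cup D$ is safe.

For $|y|=j>k$, there are at least $\frac12\sum_{i=1}^k\binom ji$ disjoint candidate pairs $\{d,y-d\}$. For $j\ge k$, this expression grows by at least $(2^k-1)/2\ge7\lg n$ when $j$ increases by one. It is therefore at least $7(j-k)\lg n$. Each pair succeeds independently with probability at least $1/4$. Since $(3/4)^7<1/4$, the world $y$ is exceptional with probability at most $n^{-2(j-k)}$.

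The expected number of exceptional worlds is thus at most $\sum_{j>k}n^{j-2(j-k)}\le2n^{k-1}$. With probability $1-o(1)$, we get $|D|+1\le3n^k\le n^{\lg\lg n+6}$.

*Lower bound.* Put $k=\lfloor\lg\lg n\rfloor$. Let $F$ count the sets $y\notin A$ of size $k$ all of whose proper subsets lie in $A$. Each of them is forced by $0$. A given $y$ is counted with probability $p=2^{1-2^k}\ge1/n$, so $\mathbb EF\ge\binom nk/n\ge n^{k-1-o(1)}$.

Disjoint sets give independent events. Two distinct sets sharing $i\le k-1$ elements are both counted with probability $p^22^{2^i-1}\le p^2\sqrt n$. At most a $k^2/n$ fraction of pairs intersect. Hence

$$\frac{\operatorname{Var}F}{(\mathbb EF)^2}\le\frac1{\mathbb EF}+\frac{k^2}{\sqrt n}=o(1),$$

and Chebyshev's inequality completes the proof. □

Both the one-sided definition and the independence assumption matter here. EFW also consider *log-supermodular* priors, which satisfy $P(u)P(v)\le P(u\wedge v)P(u\vee v)$ for all $u,v$, and *log-submodular* priors, which satisfy the reverse inequality.

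**Proposition 5.2.** *With probability $1-o(1)$, every set $B\ni x$ satisfies the following.*

*(a) If $B$ is independent of $A$ under all product priors, then $B=\Omega$.*

*(b) If $B$ is safe for all log-submodular priors, then $|B|\ge(1/2-o(1))2^n$.*

*(c) If $B$ is safe for all log-supermodular priors, then $|B|\ge(1/4-o(1))2^n$.*

*Proof.* With high probability $A$ depends on every coordinate, so (a) follows from the theorem of Miklau and Suciu.

We may assume that $n/3\le|x|\le2n/3$. Then almost all worlds $y$ are incomparable with $x$. For such $y$, the uniform distribution on $\{x,y\}$ is log-submodular, so in (b) we must have $y\in B$ whenever $y\notin A$.

For (c), Proposition 5.9 of EFW implies that if $y\in\bar A\cap\bar B$, then exactly one of $x\wedge y$ and $x\vee y$ lies in $A$. Each incomparable $y$ is thereby required to be in $B$ with probability $1/4$. These events are independent for two worlds unless the worlds have the same meet or the same join with $x$. That happens for an $o(1)$ fraction of pairs, so Chebyshev's inequality applies. □

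### 5.2. Queries Fixed in Advance

A *query* is a function on $\Omega$, and its *answers* are the classes of the partition it induces. The query may depend on $A$, but not on the actual world.

*Definition 5.3.* A query *$h$-serves* $x$ if the answer containing $x$ is safe and has at most $2^{n-h}$ worlds. Let $h_\gamma(A)$ be the largest $h$ such that some query $h$-serves at least $\gamma|A|$ worlds of $A$.

If $\gamma=1$, every answer must be safe. The differences $P[A]P[B]-P[A\cap B]$ sum to zero over the answers $B$, so they all vanish. By the theorem of Miklau and Suciu, $h_1(A)=0$ whenever $A$ depends on every coordinate. Any constant allowance for failure changes this for most secrets.

**Theorem 5.4.** *For every $\gamma\in(0,1)$ there are constants $c_1,c_2>0$ such that, for product priors and a uniformly random $A\subseteq\Omega$, with probability $1-o(1)$,*

$$\frac{c_1n}{(\lg\lg n)^2}\le h_\gamma(A)\le\frac{c_2n}{(\lg\lg n)^2}.$$

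Roughly, a safe answer needs a margin of width about $\lg\lg n$ around its worlds in $A$. A partition of the cube in which many worlds have a margin of width $R$ can reveal about $n/R^2$ bits.

*Constructing the Query.* Put $R=\lceil2\lg\lg n\rceil$. The *interior* $T^\circ$ of $T\subseteq\Omega$ is the set of worlds whose ball of radius $R$ lies in $T$. The next lemma uses the random ball carving of Calinescu et al. [2005].

**Lemma 5.5.** *For fixed $\varepsilon\in(0,1)$ and large $n$, there is a partition of $\Omega$ into cells of size at most $2^{n-c\varepsilon^2n/R^2}$ whose interiors cover at least $(1-\varepsilon)2^n$ worlds. Here $c>0$ is an absolute constant.*

*Proof.* Let $v(r)$ be the size of a ball of radius $r$. Put $s=\lfloor\varepsilon n/(200R^2)\rfloor$ and $r_i=\lfloor n/2\rfloor-2R(s+i)$ for $0\le i\le s$. Since $r_s\ge n/2-5Rs$ and $H(1/2-\lambda)\ge1-4\lambda^2$, we have

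$$v(r_s)\ge2^{n-100R^2s^2/n}/(n+1).$$

Consequently some $i<s$ satisfies

$$v(r_{i+1})/v(r_i)\ge2^{-100R^2s/n}(n+1)^{-1/s}\ge1-\varepsilon.$$

Order $\Omega$ at random, and assign each world to the first world within distance $r_i-R$ of it. A world is interior to its cell if the first world within distance $r_i$ of it is within distance $r_{i+1}$. This has probability at least $1-\varepsilon$, so some ordering gives the required coverage. By Hoeffding's inequality, every cell has at most $v(r_0)\le2^ne^{-8R^2s^2/n}$ worlds. □

*Proof of Theorem 5.4, lower bound.* Fix this partition, with $\varepsilon=(1-\gamma)/3$, before drawing $A$.

Let $T$ be a cell, and let $W=\operatorname{Box}(x,y)$ for some $x\in T^\circ$ and $y\notin T$. Its dimension $j$ exceeds $R$. Define

$$U=\{u\in W\cap T^\circ:u'\notin T\},\qquad V=\{v\in W\cap T:v'\notin T^\circ\}.$$

The set $V$ contains every world of $W$ within distance $R$ of $U$. This has two consequences.

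First, $U$ contains no antipodal pair, so $|U|\le|W|/2$. By the edge-isoperimetric inequality for the cube, at least $|U|$ edges of $W$ leave $U$. Hence $|V|-|U|\ge|U|/j$, and so $|V|-|U|\ge|V|/(2j)$.

Second, $V$ contains the ball of radius $R$ around $x$ in $W$. Using $j-R+1\ge j/R$ and $2^R\ge(\lg n)^2$, we obtain, for large $n$,

$$|V|\ge2^{R-3}\binom{j-R+3}{3}\ge\frac{2^Rj^3}{48R^3}\ge256j^3\ln n.$$

Now consider the surplus

$$\Gamma(T,W)=|\{v\in V:v\notin A,\ v'\in A\}|-|\{u\in U:u\in A,\ u'\notin A\}|.$$

Its mean is $(|V|-|U|)/4\ge|V|/(8j)$. Grouped by antipodal pairs, it is a sum of at most $|V|$ independent variables with values in $[-1,1]$. Hoeffding's inequality gives

$$\Pr[\Gamma(T,W)<0]\le e^{-|V|/(128j^2)}\le n^{-2j}.$$

Call $x\in T^\circ$ *spoiled* if $\Gamma(T,\operatorname{Box}(x,y))<0$ for some $y\notin T$. This has probability at most $\sum_{j>R}n^{-j}\le1/n$. With probability $1-o(1)$, only $o(2^n)$ worlds are spoiled.

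Let $B_T$ consist of $T-A$ and the unspoiled worlds of $A\cap T^\circ$. We verify Lemma 2.5 for $B_T$. Suppose that a box $W$ is spanned by a pair $(x,y)$ with $x\in A\cap B_T$ and $y\in\bar A-B_T$. Then $x$ is unspoiled and $y\notin T$, so $\Gamma(T,W)\ge0$. Every such pair spanning $W$ is counted in the second term of $\Gamma(T,W)$. Every $v$ counted in the first term gives a spanning pair $(v',v)\in(A-B_T)\times(B_T-A)$. Thus $B_T$ is safe.

Take the query whose answers are the nonempty sets $B_T$, together with one answer for all remaining worlds. That last answer has at most $(\varepsilon+o(1))2^n$ worlds, which is less than $(1-\gamma)|A|$ with probability $1-o(1)$. □

*Limiting Every Query.* The difficulty in the converse is that the query may be adapted to $A$. We show that even such a query cannot treat forced pairs differently from other nearby pairs.

A *random $j$-cube* is the map $\varphi:\{0,1\}^j\to\Omega$ given by

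$$\varphi(u)=z\oplus\bigoplus_{l:u_l=1}e_{i_l},$$

where $z\in\Omega$ and $i_1,\dots,i_j\in[n]$ are uniform and independent. Let $a$ be $1$ on $A$ and $-1$ on $\bar A$. Put

$$k=\lfloor\tfrac13\lg\lg n\rfloor,\qquad\delta=2^{-(\lg n)^{2/3}/2}.$$

**Lemma 5.6.** *With probability $1-o(1)$ over $A$, the following holds for all $1\le j\le k$. For all functions $f_u:\Omega\to[-1,1]$, $u\in\{0,1\}^j$, at least one of which equals $a$,*

$$\Big|\mathbb E_\varphi\prod_uf_u(\varphi(u))\Big|\le\delta.$$

*Proof.* Translating $z$ permutes the corners of the cube and preserves its distribution. We may therefore assume that $f_{1\cdots1}=a$. For fixed $z$, every other factor is independent of at least one of the indices $i_l$.

We use the box-norm inequality [Babai et al. 1992; Gowers 2007]. It states that if $F$ is a real function on $[n]^j$, and $g_l:[n]^j\to[-1,1]$ does not depend on its $l$th argument, then

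$$\Big|\mathbb E\,F\prod_{l=1}^jg_l\Big|^{2^j}\le\mathbb E\prod_{s\in\{0,1\}^j}F(i_1^{s_1},\dots,i_j^{s_j}),$$

where the $2j$ indices $i_l^0,i_l^1$ are uniform and independent. Averaging over $z$ with Jensen's inequality bounds the quantity in the lemma by $\beta_j^{1/2^j}$, where

$$\beta_j=\mathbb E\prod_{s\in\{0,1\}^j}a\big(z\oplus e_{i_1^{s_1}}\oplus\dots\oplus e_{i_j^{s_j}}\big)\ge0.$$

When the $2j$ indices are distinct, the product has mean zero over $A$. Hence $\mathbb E_A\beta_j\le2j^2/n$. By Markov's inequality, with probability $1-o(1)$ we have $\beta_j\le n^{-1/2}$ for all $j\le k$. The lemma follows because $2^j\le(\lg n)^{1/3}$. □

*Proof of Theorem 5.4, upper bound.* Choose a constant $\theta>0$ with $4e^{-1/(2\theta)}\le\gamma^2/36$, and put $t=\lfloor\theta k^2\rfloor$. Call a $t$-cube $\varphi$ *covered* if every $u\in\{0,1\}^t$ is within distance two of some $v$ with $\varphi(v)\notin A$. Over both $A$ and $\varphi$, this fails with probability at most $t^2/n+2^{t-\binom t2}=o(1)$.

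We may thus assume that $A$ satisfies Lemma 5.6, that $|A|\ge2^n/3$, and that a random $t$-cube is covered with probability $1-o(1)$. Take any query that $h$-serves a set $X\subseteq A$ with $|X|\ge\gamma|A|$, where $h\ge0$. Call a pair in $X\times\bar A$ *split* if its two worlds receive different answers.

*Step 1: Nearby pairs are rarely split.* Let $\varphi$ be a random $j$-cube with $1\le j\le k$, and let $\chi$ indicate that $(\varphi(0\cdots0),\varphi(1\cdots1))$ is split. If $\chi=1$, the other corners cannot all be mapped into $A$. Otherwise $\varphi(0\cdots0)$ would force $\varphi(1\cdots1)$, contrary to Lemma 2.6. Therefore

$$\mathbb E\Big[\chi\prod_{u\ne0\cdots0,\,1\cdots1}\big(1+a(\varphi(u))\big)\Big]=0. \tag{5}$$

Give each answer an independent uniform sign, and let $\xi(x)$ be the sign of the answer containing $x$. The indicator that $(x,y)$ is split equals

$$\mathbf 1_X(x)\,\mathbf 1_{\bar A}(y)\,\big(1-\mathbb E_\xi\,\xi(x)\xi(y)\big).$$

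Expand the product in (5). By Lemma 5.6, every term other than $\mathbb E\chi$ has absolute value at most $2\delta$. Hence $\mathbb E\chi\le2^{2^k}\delta$.

*Step 2: On a small cube, the served worlds mostly share one answer.* Now let $\varphi$ be a random $t$-cube. If $u,v$ are at distance $j$, then $(\varphi(u),\varphi(v))$ is distributed as the pair of opposite corners of a random $j$-cube. Since $4^t2^{2^k}\delta=o(1)$, with probability $1-o(1)$ the cube is covered and no two points at distance at most $k$ are mapped to a split pair.

Fix such a cube, and divide $\varphi^{-1}(X)$ into classes according to the answer received. Points $u,w$ in different classes are at distance at least $k-1$. Otherwise, a point $v$ within distance two of $u$ with $\varphi(v)\notin A$ would share its answer with both.

Let $\mu$ be the uniform measure on $\{0,1\}^t$. Two sets $S,S'$ at distance at least $d$ satisfy $\mu(S)\mu(S')\le e^{-d^2/t}$. This follows from the bounded differences inequality [McDiarmid 1989], applied to the distance from $S$. Let $\mu_1,\mu_2,\dots$ be the measures of the classes. Assigning the classes to $S$ and $S'$ at random gives

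$$\sum_{i\ne l}\mu_i\mu_l\le4e^{-(k-1)^2/t}\le\gamma^2/36.$$

Let $u,w\in\{0,1\}^t$ be uniform and independent. Let $p$ be the probability, over $\varphi,u,w$, that $\varphi(u)$ and $\varphi(w)$ lie in $X$ and receive the same answer. Since $\mathbb E\sum_i\mu_i=|X|/2^n\ge\gamma/3$,

$$p=\mathbb E\sum_i\mu_i^2\ge\frac{\gamma^2}9-\frac{\gamma^2}{36}-o(1)\ge\frac{\gamma^2}{18}. \tag{6}$$

*Step 3: Small answers make this unlikely.* Put $\rho=e^{-t/n}$. For an answer $B$, let $f$ be the indicator of $X\cap B$, so that $\mathbb Ef\le2^{-h}$. In terms of Fourier coefficients,

$$\mathbb E\,f(\varphi(u))f(\varphi(w))=\sum_{I\subseteq[n]}\Big(1-\frac{|I|}n\Big)^t\hat f(I)^2\le\sum_{I\subseteq[n]}\rho^{|I|}\hat f(I)^2\le(\mathbb Ef)^{2/(1+\rho)}.$$

The last step is the hypercontractive inequality for indicator functions [Bonami 1970; O'Donnell 2014]. Summing over the answers gives

$$p\le2^{-h(1-\rho)/(1+\rho)}\le2^{-ht/(3n)}.$$

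By (6), $h\le(3n/t)\lg(18/\gamma^2)$, which is $O(n/(\lg\lg n)^2)$ for fixed $\gamma$. □

*Remark 5.7.* The lower bound of Theorem 5.4 does not extend to all secrets. If $A=\Omega-\{0\}$, then every $x\in A$ forces $0$, so a query has at most one safe answer that meets $A$. Thus $h_\gamma(A)\le\lg(1/\gamma)+o(1)$, although $\sigma_A(x)=2$ throughout $A$.

## 6. Conclusion

Permitting losses of confidence has a measurable benefit. With independent records and a secret that depends on all of them, perfect secrecy allows no disclosure. Epistemic privacy allows $n\lg(4/3)-O(\lg n)$ bits at almost every database. Under Markov random field priors the guarantee is $n-\lg Z_G$ bits, up to a logarithmic term, and it cannot be improved.

Several questions remain. We have not determined the polynomial factors in Section 4. We do not know whether the sets in Theorem 3.1 can be chosen to satisfy the cancellation criterion, which would make their safety easy to certify. Finally, our disclosures are explicit lists of worlds, and it would be useful to know how much can be revealed by disclosures with short descriptions in a query language.
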